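\documentclass{article}
\usepackage[tbtags]{amsmath}
\usepackage{amsfonts,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\def\R{\mathbb R}\def\E{\mathbb E}\def\PP{\mathbb P}\def\BB{\mathbb B}
\def\cK{\mathcal K}\def\cN{\mathcal N}\def\cV{\mathcal V}\def\cW{\mathcal W}
\def\tO{\widetilde O}\def\eps{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{Optimal batch size for convex stochastic optimization of small
dimension on an arbitrary convex body}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gladin, Gasnikov and Ermakova showed that Vaidya's method solves a nonsmooth
convex stochastic problem in $\R^n$ in $\tO(n)$ iterations with batches of size
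$\tO(\sigma^2R^2/\eps^2)$. We prove that if a batch may be spread over several
points, then on every convex body $\tO(n)$ iterations suffice with batches of
size $\tO(W^2/(n\eps^2)+n^2)$. Here $W\le2\sigma R$ is an affine-invariant width
of the body with respect to the noise. The noise needs only a finite variance,
and no Lipschitz constant enters the bound. For sub-Gaussian noise $W$ is of the
order of the Gaussian width, and the leading term is optimal up to logarithms for
each body and each covariance matrix.

Bibliography: 18 titles.
\end{abstract}

\section{Introduction}
We minimize a convex function over a convex body $Q\subset\R^n$ to accuracy
$\eps$, having in mind a dimension that is small compared with $1/\eps$. A method
makes $N$ sequential iterations and requests at most $r$ independent stochastic
subgradients in each. The number $r$ is the batch size. In this section we show
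only the dependence on $n$ and $\eps$, and $\tO$ hides logarithmic factors.

Mirror descent \cite{ny,njls} adapts to the geometry of $Q$ and attains the
optimal order $Nr\sim\eps^{-2}$, but it is sequential. In the Euclidean case,
smoothing reduces $N$ to $\tO(n^{1/4}\eps^{-1})$ \cite{dbw} and to
$\tO(n^{1/3}\eps^{-2/3})$ \cite{bjlls}, and for small $\eps$ this is possible with
$\tO(\eps^{-2})$ samples \cite{resque,jst}. These bounds are polynomial in the
Lipschitz constant. For parallel methods in $\ell_p$ geometries see \cite{nsb}.
Cutting-plane methods make $N$ logarithmic in $1/\eps$. Gladin, Gasnikov and
Ermakova \cite{gge} obtained
$$N=\tO(n),\qquad r=\tO(\eps^{-2}),$$
which exceeds the statistical lower bound on $Nr$ by a factor $n$. They asked
whether $r=\tO(n^{-1}\eps^{-2})$ is attainable, expecting a negative answer, and
observed that the choice of norm affects $r$. The closest later result is due to
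Marsden, O'Carroll, Sidford and Zhang \cite{mosz}, who build on \cite{sz}. They
remove the factor $n$ in the Euclidean setting when the noise is isotropic. For
general noise of bounded variance their bound retains it.

We show that $\tO(n)$ iterations with $r=\tO(n^{-1}\eps^{-2}+n^2)$ suffice for
every body and every family of noise distributions, with a constant that does not
refer to any norm. For Gaussian noise and small $\eps$, an arbitrary convex
function on $Q$ then needs, up to logarithms, no more samples than linear
functions on $Q$. Of the two models discussed in \cite{gge} we use the first, in
which a batch may contain different points. The theorem and the question of
\cite{gge} concern batches taken at one point, and we make no claim about that
model. As in \cite{gge}, every sample is used at one point only and all queries
lie in $Q$.

We use Gaussian smoothing \cite{dbw}, the reuse of a batch throughout a small ball
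\cite{bjlls,resque}, acceleration over balls \cite{ball} with an inner loop as in
gradient sliding \cite{lan}, and recursive regularization \cite{az}. The
construction of a potential from a martingale inequality goes back to
\cite{pisier}; see \cite{sst} for its role in mirror descent. The asymmetric
variance of the Hessian estimator below was pointed out in \cite{jst}. The main
additional steps are a radial averaging that removes the Lipschitz constant, and
an update of the coordinate system from noisy Hessians that is cheap enough for
every geometry.

\section{Description of the result}
Consider the problem
\begin{equation}\label{prob}
f_*=\min_{x\in Q}\{f(x):=\E_\xi f(x,\xi)\},
\end{equation}
where $Q\subset\R^n$ is a known convex compact set with nonempty interior, $f$ is
continuous and convex on $Q$, and $|f(x)-f(y)|\le B$ on $Q$. At an interior point
$x$ the oracle, a measurable kernel with fresh randomness, returns $g(x)+\zeta$
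with $g(x)\in\partial f(x)$. The law of $\zeta$ may depend on $x$. It belongs to a
known family $\cN$ of centered laws with finite second moments. Values of $f$ are
not available.

\begin{definition}
A random point $\tilde x\in Q$ is an $(\eps,\beta)$-solution of \eqref{prob} if
$\PP\{f(\tilde x)-f_*>\eps\}\le\beta$.
\end{definition}

Put $\|g\|_Q=\max_{x,y\in Q}\ip g{x-y}$. A finite sum $\sum t_i\zeta_i$ adapted to
a filtration is \emph{admissible} if each $t_i\in\R$ is bounded and determined by
the past, and the law of $\zeta_i$ given the past belongs to $\cN$.

\begin{definition}
The width of $Q$ with respect to the noise is
$$W(Q,\cN)=\sup\Bigl\{\E\Bigl\|\sum t_i\zeta_i\Bigr\|_Q:\ \text{the sum is
admissible},\ \sum t_i^2\le1\Bigr\}.$$
\end{definition}

Let $W>0$ be a known upper bound on $W(Q,\cN)$. Theorem~\ref{main} gives an
$(\eps,\beta)$-solution with
$$N=\tO(n),\qquad r=\tO\Bigl(\frac{W^2}{n\eps^2}+n^2\Bigr),$$
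where $\tO$ hides a fixed power of $\log(2+n+B/\eps+W/\eps+1/\beta)$.

Below, $Z,Z'$ are independent standard Gaussian vectors, $\BB$ is the Euclidean
unit ball, $\|\cdot\|$ is the Euclidean or operator norm, and $C$ denotes absolute
constants. Three cases illustrate the bound.

(a) If $Q$ lies in a ball of radius $R$ and $\E\|\zeta\|^2\le\sigma^2$,
orthogonality of martingale differences allows $W=2\sigma R$. This covers the
setting of \cite{gge}, whose batch size $\tO(\sigma^2R^2/\eps^2)$ becomes
$\tO(\sigma^2R^2/(n\eps^2)+n^2)$. Up to logarithms this is smaller once
$\sigma R/\eps>n$, and smaller by a factor $n$ once $\sigma R/\eps\ge n^2$.

(b) Let a prox-function $\psi:Q\to[0,R^2]$ be $1$-strongly convex in some norm, and
let $\E\|\zeta\|_*^2\le\sigma^2$ in the dual norm. Smoothness of $\psi^*$ gives
$\E\max_{x\in Q}\ip{\pm\sum t_i\zeta_i}x\le R^2/a+a\sigma^2/2$ for all $a>0$, so one
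can take $W=3\sigma R$. On the simplex with $\E\|\zeta\|_\infty^2\le1$ we get
$Nr=\tO(\eps^{-2}+n^3)$. Here the Euclidean variance may equal $n$, in which case
the theorem of \cite{gge} gives $Nr=\tO(n^2\eps^{-2})$.

(c) If $\E e^{\ip v\zeta}\le e^{v^\top\Gamma v/2}$ for all $v$, the same holds for
admissible sums with $\sum t_i^2\le1$. Talagrand's comparison theorem
\cite[Ch.~8]{ver} bounds the expected supremum of such a process by $C$ times
that of the Gaussian one. Hence one can take
\begin{equation}\label{gw}
W=Cw,\qquad w=\E\|\Gamma^{1/2}Z\|_Q .
\end{equation}
Theorem~\ref{lower} shows that $Nr=\Omega(w^2/\eps^2)$ for every $Q$ and $\Gamma$.

\begin{remark}
We count only iterations and oracle calls. Computations with known objects, such
as projection onto $Q$ or evaluation of the function $\phi$ below, are taken to be
exact. The powers of the logarithm are large and have not been optimized.
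\end{remark}

\section{The method}
The method maintains coordinates in which Gaussian smoothing at almost unit scale
is harmless and a minimizer lies at distance $D=\tO(n^{3/2})$. One batch serves a
ball of almost unit radius, and acceleration covers the distance $D$ in
$\tO(D^{2/3})$ iterations. Each stage makes such a descent and then rebuilds the
coordinates for half the previous error. The geometry of $Q$ enters through the
following function.

\begin{lemma}\label{pot}
Let $\zeta$ have its law in $\cN$. Then $\E\ip\zeta{x-y}^2\le2W^2$ for $x,y\in Q$.
There is a convex function $\phi$, depending only on $Q,\cN,W$, such that for all
$\Theta\in\R^n$ and $t\in\R$
$$\|\Theta\|_Q\le\phi(\Theta)\le\|\Theta\|_Q+1,\qquad
\E\phi(\Theta+t\zeta)\le\phi(\Theta)+4W^2t^2 .$$
\end{lemma}
\begin{proof}
For independent copies of $\zeta$ we have
$\E|\ip{m^{-1/2}\sum_{i\le m}\zeta_i}{x-y}|\le W$. The central limit theorem gives
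the first claim with the constant $\pi/2$.

Take any admissible sum and put $S_i=W^2\sum_{l\le i}t_l^2$. Place the term $i$ in
group $0$ if $S_i\le1$, and in group $j\ge1$ if $4^{j-1}<S_i\le4^j$. Membership is
determined by the past. Given the past at the start of group $j$, its sum has
expected $\|\cdot\|_Q$-norm at most $2^j$. Group $j\ge1$ is nonempty with
probability at most $4^{1-j}W^2\E\sum t_i^2$. Hence
$\E\|\sum t_i\zeta_i\|_Q\le1+4W^2\E\sum t_i^2$. Define
$$\phi(\Theta)=\sup\E\Bigl[\Bigl\|\Theta+\sum t_i\zeta_i\Bigr\|_Q
-4W^2\sum t_i^2\Bigr]$$
over all admissible sums, including the empty one. Convexity and the two-sided
bound follow. For the last inequality, start a sum with $t\zeta$ and continue it
almost optimally from $\Theta+t\zeta$. All expressions under the supremum are
$1$-Lipschitz in $\|\cdot\|_Q$. So finitely many continuations suffice on a large
compact set, and the empty one loses at most $1$ outside it.
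\end{proof}

\emph{Normalization.} Scale $f$ so that $\eps=1$, and enlarge $B,W$ so that
$B,W\ge1$. The width is affine invariant. Choose coordinates in which the centroid
of $Q$ is $0$ and $\BB$ is the ellipsoid of least volume containing $Q-Q$. By
John's theorem \cite{john}, $n^{-1/2}\BB\subseteq Q-Q$ and
$I=\sum c_iu_iu_i^\top$ with $u_i\in Q-Q$, $c_i>0$, $\sum c_i=n$. Also
$-Q\subseteq nQ$. With Lemma~\ref{pot} this gives
\begin{equation}\label{norm}
\rho\BB\subseteq Q\subseteq Q-Q\subseteq\BB,\qquad \E\|\zeta\|^2\le2\chi^2W^2
\end{equation}
for $\rho=n^{-3/2}/2$ and $\chi=\sqrt n$. We use only \eqref{norm} and
$1\le\chi\le\sqrt n$. Let $\ell=\lceil C_0\log(2nBW/\rho)\rceil$, where $C_0$ is a
sufficiently large absolute constant, and put
\begin{gather*}
\theta=\ell^{-6},\quad\eta=\ell^{-7},\quad p=\ell^8,\quad\lambda=\ell^{18},\quad
k=\ell^{38},\\
\kappa=n\ell^{100},\quad D=n\chi\ell^{130},\quad\Lambda=e^{2\ell}.
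\end{gather*}
Until the proof of Theorem~\ref{main}, $\tO$ hides fixed powers of $\ell$. Every
procedure is stopped when its stated budget is exhausted. Events of probability
$O(e^{-\ell})$ are called negligible. A run involves
$\tO(n^3+W^2)\le e^{\ell/2}$ of them, so we omit them from the probabilities in the
lemmas and add them at the end.

\emph{Extension to $\R^n$.} Let $Q'=(1-\frac1{4B})Q$, $\varsigma=\rho/(8B)$ and
$Q''=Q'+\varsigma\BB$. A minimizer $x_*$ of $f$ on $Q'$ has $f(x_*)\le f_*+1/4$.
Since $Q''+\varsigma\BB\subseteq Q$, subgradients at points of $Q''$ have norm at
most $L=B/\varsigma$. The supremum $\bar f$ of the corresponding affine minorants is
$L$-Lipschitz and equals $f$ on $Q''$. Put
$F=\bar f-f(x_*)+\Lambda\dist(\cdot,Q')$. This convex function is
$2\Lambda$-Lipschitz and vanishes at $x_*$. If $\Pi$ is the projection onto $Q'$,
\begin{equation}\label{pen}
F(x)\ge f(\Pi x)-f(x_*)+\tfrac12\Lambda\dist(x,Q').
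\end{equation}
Let $\mathsf G(x)$ be a subgradient of the penalty term, plus an oracle response if
$x\in Q''$. For the analysis, when $x\notin Q''$ we add to it, with probability
$e^{-\ell}$, a subgradient of $\bar f$ multiplied by $e^\ell$. This changes each
evaluation on a negligible event. Now
$$\mathsf G(x)=F'(x)+\zeta+\zeta',\qquad F'(x)\in\partial F(x).$$
Here $\zeta$ is the oracle noise on $Q''$ and zero elsewhere. The vector $\zeta'$ is
centered, vanishes on $Q''$, and satisfies $\|\zeta'\|\le F(x)$ because
$e^\ell L\le\Lambda\varsigma/2$.

\begin{definition}
Let $c\in\R^n$ and let $M$ be invertible. Put $\cK=\{y:F(c+My)\le\Delta\}$ and
$v_*=M^{-1}(x_*-c)$. The pair $(c,M)$ is a $\Delta$-frame if
$$\lambda\BB\subseteq\cK,\qquad\PP\{Z/\ell\in\cK\}\ge\tfrac12,\qquad
\|v_*\|\le D,\qquad\|M\|\le\frac1{n\chi}.$$
\end{definition}

\emph{Radial averaging.} Fix a $\Delta$-frame with $1/4\le\Delta\le4\Lambda\lambda$,
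and put $u(y)=1+F(c+My)/(\theta\Delta)$. This function may be extremely steep near
points where it is small. To remove this, let $t$ have density $t^{-2}$ on
$[1,\infty)$, let $s=(1-1/p)t$ and $\omega=pt^{1-p}$, and define
$$h(y)=\E\,\omega\,u(sy),\qquad
\mathsf g(y)=\frac{\omega s}{\theta\Delta}M^\top\mathsf G(c+sMy)
=:\mathsf g_0(y)+\frac{\omega s}{\theta\Delta}M^\top\zeta .$$
Note that $\omega s\le p$ and $\E\omega=\E\omega s=1$. Thus $h$ is convex,
$h\ge u\ge1$, and $h'(y):=\E\mathsf g(y)\in\partial h(y)$.

\begin{lemma}\label{rad}
For all $y\in\R^n$ and $v\in\cK$ we have $\ip{h'(y)}v\le16p^2h(y)$ and
$\|\mathsf g_0(y)\|\le9p\,h(y)$. Moreover $\|h'\|\le h/\ell$, so $\log h$ is
$1/\ell$-Lipschitz. With $y^\circ=(1-4\theta)v_*$,
$$\E h(\eta Z)\le2/\theta,\qquad\E h(y^\circ+\eta Z)\le7 .$$
\end{lemma}
\begin{proof}
By \eqref{pen}, $\|My\|\le2+2(F(c+My)+\Delta)/\Lambda$. Together with
$F(c+aMy)\le\Delta+2\Lambda a\|My\|$ this gives $u(ay)\le e^{3\ell}a\,u(y)$ for
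$a\ge1/2$. A change of variable gives $h(ay)\le a^ph(y)$ for $a\ge1$. We claim that
\begin{equation}\label{key}
\omega s\,u(ay)\le8p\,h(y)\qquad\text{for }s\le a\le t .
\end{equation}
We have $\omega s\le pt^{2-p}$. If $t>2$, the left side is at most
$pt^{3-p}e^{3\ell}u(y)\le p\,h(y)$. Let $t\le2$. For $a\ge1$ we have
$u(ay)\le h(ay)\le t^ph(y)$. For $a<1$ convexity gives
$u(ay)\le u(y)+u(0)/p\le2h(y)$, since $u\le1+1/\theta\le p$ on $\cK$. This proves
\eqref{key}.

If $g\in\partial u(sy)$ and $v\in\cK$, then
$$\ip gv=\ip g{v-sy}+p\ip g{sy/p}\le u(v)+p\,u\bigl((1+\tfrac1p)sy\bigr)
\le2p\,u\bigl((1+\tfrac1p)sy\bigr).$$
So $\omega s\ip gv\le16p^2h(y)$ by \eqref{key}. Since $\lambda\BB\subseteq\cK$, also
$\omega s\|g\|\le h(y)/\ell$. The contribution of $\zeta'$ to $\mathsf g_0$ has norm
at most $\omega s\,u(sy)\le8p\,h(y)$. This proves the pointwise bounds.

Under the law weighted by $\omega$, we have $|s-1|\le\theta$ except with probability
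$(1+\theta)^{-p}\le e^{-\ell^2/2}$. By Gaussian concentration,
$Z\in\ell\cK+\ell\BB\subseteq2\ell\cK$ except with probability $e^{-\ell^2/2}$. On
these events $s\eta Z\in3\theta\cK$, and $sy^\circ=(1-\theta')v_*$ with
$3\theta\le\theta'\le5\theta$. Hence $u(s\eta Z)\le1+1/\theta$ and
$u(sy^\circ+s\eta Z)\le6$. Both random variables have second moment $e^{O(\ell)}$
because $F$ is $2\Lambda$-Lipschitz. So the exceptional events contribute less
than $1$.
\end{proof}

\emph{Gaussian smoothing.} For given points $w_1,\dots,w_q$ and a pair
$z=(m,X)\in\R^n\times\R^{n\times n}$ put
$$\Phi(z)=\frac1q\sum_{i=1}^q\E h(y_i),\qquad y_i=w_i+m+XZ_i+\eta Z_i' .$$
This function is smooth and convex. We give pairs the Euclidean norm
$\|z\|^2=\|m\|^2+\kappa\|X\|_F^2$ and put $\cW=\{z:\|X\|\le1\}$. Let $H\succeq0$ be
the Hessian of $\Phi$ in $m$. Gaussian integration by parts gives
$$H=\frac1{q\eta}\sum_i\E\,h'(y_i)Z_i'^\top,\qquad
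\nabla\Phi=(\nabla_m\Phi,\ HX/\kappa).$$
With independent $\mathsf g_i=\mathsf g(y_i)$, unbiased estimators of $\nabla\Phi$
and $H$ are
$$\hat g(z)=\frac1q\sum_i(\mathsf g_i,\ \mathsf g_iZ_i^\top/\kappa),\qquad
\hat H(z)=\frac1{q\eta}\sum_i\mathsf g_iZ_i'^\top .$$

\begin{lemma}\label{gau}
There is $G=\tO(1+W/(n\sqrt q))$, $G\ge1$, such that on $\cW$, for all $v\in\R^n$,
$$\|\nabla\Phi\|\le\Phi,\quad\|\nabla^2\Phi\|\le\Phi/\eta,\quad
\E\|\hat g\|^2\le G^2\Phi^2,\quad\E\|\hat Hv\|^2\le G^2\Phi^2\|v\|^2 .$$
Any $b$ adaptive evaluations of $\hat g$ within distance $\varrho=\eta/\ell$ of a
given pair $(m^0,X^0)$ can be simulated by one batch of $3\ell bq$ calls, up to $bq$
negligible events.
\end{lemma}
\begin{proof}
On $\cW$, $\log h(y_i)$ is a $\sqrt2/\ell$-Lipschitz function of $(Z_i,Z_i')$.
Gaussian concentration gives $(\E h(y_i)^4)^{1/4}\le2\E h(y_i)$. For a unit pair
$(m',X')$ put $e_i=m'+X'Z_i$, so that $\E\|e_i\|^4\le C$. The first two derivatives
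of $\Phi$ in this direction are the averages of $\E\ip{h'(y_i)}{e_i}$ and of
$\E\ip{h'(y_i)}{e_i}\ip{Z_i'}{e_i}/\eta$. Now $\|h'\|\le h/\ell$ and H\"older's
inequality give the first two bounds. In the same way, the terms $\mathsf g_0$
contribute $\tO(\Phi)$ and $\tO(\Phi\|v\|)$ to the $L^2$ norms of $\hat g$ and
$\hat Hv$. The $q$ noise terms are independent and centered given the Gaussians,
and $\E\|M^\top\zeta\|^2\le2W^2/n^2$ by \eqref{norm}. This gives $G$.

For each future evaluation and each $i$, draw $3\ell$ independent proposals
$(Z,Z')$ and evaluate $\mathsf g(w_i+m^0+X^0Z+\eta Z')$. Inspect these proposals
only when that evaluation is requested, say at $(m,X)$. Put
$d=(m-m^0+(X-X^0)Z)/\eta$. The argument of $\mathsf g$ equals
$w_i+m+XZ+\eta(Z'-d)$. So the required law of $(Z,Z')$ has density
$\pi=\exp(\ip d{Z'}-\|d\|^2/2)$ with respect to the proposal. Under the required
law, $\log\pi\sim N(\|d\|^2/2,\|d\|^2)$ given $Z$, and $\|d\|\le2/\ell$ unless
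$\|Z\|^2>\kappa$. Hence $\pi>2$ has probability at most $e^{-\ell}$. Accept a
proposal with probability $\frac\pi2\mathbf 1\{\pi\le2\}$ and use the first accepted
one. The acceptance rate is at least $1/3$, so total rejection is negligible. The
accepted law is the required law conditioned on $\pi\le2$.
\end{proof}

\emph{The accelerated procedure.} Let $\Psi$ be $\Phi$ plus a known nonnegative
convex quadratic, whose exact gradient we add to $\hat g$. Let $\cV\subset\cW$ be
convex and compact, of diameter at most $d$, and let $\Psi_*=\min_\cV\Psi$. Let $A$
and the integer $1/\iota\ge2$ be bounded by fixed powers of $\ell$, and let
$0<\delta\le A$. We assume the following.
\begin{itemize}
\item[(i)] A known $x_0\in\cV$ has $\Psi(x_0)\le\min\{A,\Psi_*+\delta\}$, and some
$z^\circ\in\cV$ has $\Psi(z^\circ)\le\Psi_*+\iota^2\delta$.
\item[(ii)] An integer $K\ge100$ satisfies $dK^{-3/2}\le\varrho$. On $\cV$ we have
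$dK^{-3/2}\|\nabla\Psi\|\le\Psi/10$ and $\E\|\hat g\|^2\le G_1^2\Psi^2$.
\item[(iii)] A known convex function $\varphi$ has a $(d^2/\delta)$-Lipschitz gradient
with values in $\cV$, $\varphi(0)\le\delta$, and
$\varphi(\Theta)\ge\ip\Theta{z^\circ}-\delta$. For all $\Theta$, $z\in\cV$, $a\ge0$,
$$\E\varphi(\Theta-a\hat g(z))\le\varphi(\Theta)
-a\ip{\nabla\varphi(\Theta)}{\nabla\Psi(z)}+a^2V\Psi(z)^2/\delta .$$
\end{itemize}
For example, by smoothness (iii) holds with $V=d^2G_1^2$ for
\begin{equation}\label{euc}
\varphi_0(\Theta)=\max_{v\in\cV}\Bigl\{\ip\Theta v-\frac\delta{2d^2}\|v-x_0\|^2\Bigr\}.
\end{equation}

Put $A'=2A/\iota$ and $b=\lceil32A'^2V/(K\iota^2\delta^2)\rceil$. Starting from
$x=x_0$ and $\Theta=0$, repeat the following round.
\begin{enumerate}
\item Put $v=\nabla\varphi(\Theta)$ and $y=x+(v-x)/K$. By a median of means, find an
estimate $\hat e$ of $e=\ip{\nabla\Psi(y)}{y-x}$ with error at most $\Psi(y)/10$.
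If $\hat e\le A'$, the round is \emph{ordinary} and $\gamma=1$. Otherwise it is
\emph{null} and $\gamma=A'/\hat e$.
\item From $\Theta_0=\Theta$ make the steps
$$v_t=\nabla\varphi(\Theta_t),\qquad
\Theta_{t+1}=\Theta_t-\frac{2\gamma}{Kb}\,\hat g(z_t).$$
In an ordinary round put $z_t=x_t'=x+(v_t-x)/K$. In a null round put $z_t=y$ and
$x_t'=x$. Stop at the first $\tau$ for which $\tau=b$, or
$\|v_\tau-v\|>d/\sqrt K$ (an \emph{exit}), or the total number of steps in all
rounds reaches $Kb/\iota^2$.
\item Replace $x$ by $x+\frac1b\sum_{t<\tau}(x_t'-x)$ and $\Theta$ by
$(\Theta+\Theta_\tau)/2$.
\end{enumerate}
After $Kb/\iota^2$ steps, return the average $\bar x$, over all steps, of the
current value of $x$.

\begin{lemma}\label{acc}
Under (i)--(iii), with probability at least $1-5\iota$ the procedure returns
$\bar x\in\cV$ with $\Psi(\bar x)\le\Psi_*+\iota\delta$, within $\tO(K)$ iterations and
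$\tO\bigl(q(K+V/\delta^2+G_1^2d^2/K)\bigr)$ calls.
\end{lemma}
\begin{proof}
Since $\|y-x\|\le d/K$, step 1 needs $O(\ell(1+G_1^2d^2/K^2))$ evaluations of
$\hat g$, with negligible failure probability. Consider a round with
$\Psi(x)\le A'$. By convexity $\Psi(y)\le A'+\hat e+\Psi(y)/10$, so
$\Psi(y)\le3\max\{A',\hat e\}$. For $t<\tau$ we have $\|z_t-y\|\le dK^{-3/2}$. Hence
Lemma~\ref{gau} performs step 2 in one iteration, and (ii) gives
$\gamma\Psi(z_t)\le4A'$. We claim that
\begin{equation}\label{step}
\Psi(x_t')-\Psi(x)\le\frac\gamma K\ip{\nabla\Psi(z_t)}{v_t-z^\circ}
-\frac{\Psi(x)-\Psi(z^\circ)}K .
\end{equation}
In an ordinary round this follows from the gradient inequalities at $z_t$ for the
points $x$ and $z^\circ$, with weights $1-1/K$ and $1/K$. In a null round
$e\ge0.7\hat e$, and
\begin{align*}
\frac{\ip{\nabla\Psi(y)}{v_t-z^\circ}}K
&=\Bigl(1-\frac1K\Bigr)e+\frac{\ip{\nabla\Psi(y)}{y-z^\circ}}K
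+\frac{\ip{\nabla\Psi(y)}{v_t-v}}K\\
&\ge0.69\hat e-\delta/K-0.3\hat e\ge\hat e/3 .
\end{align*}
The right side of \eqref{step} is then at least $A'/3-A'/K\ge0$, as required.

Put $P(\Theta)=\varphi(\Theta)-\ip\Theta{z^\circ}+\delta\ge0$. The Bregman divergence
of $\varphi$ between two points is at least $\delta/(2d^2)$ times the squared distance
between its gradients there. Applying this at the midpoint of $\Theta$ and
$\Theta_\tau$ gives
$$P\Bigl(\frac{\Theta+\Theta_\tau}2\Bigr)\le\frac{P(\Theta)+P(\Theta_\tau)}2
-\frac\delta{8d^2}\|v_\tau-v\|^2 .$$
By (iii) and the choice of $b$, the conditional mean of
$\frac12(P(\Theta_{t+1})-P(\Theta_t))$ is at most
$$-\frac\gamma{Kb}\ip{\nabla\Psi(z_t)}{v_t-z^\circ}+\frac{\iota^2\delta}{Kb}.$$
Add \eqref{step} divided by $b$, sum up to the bounded stopping time $\tau$, and use
convexity of $\Psi$ in step 3. It follows that
\begin{multline*}
U=\Psi(x)-\Psi_*+P(\Theta)+\frac1{Kb}\sum_{\text{past steps}}(\Psi(x)-\Psi_*)\\
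+\frac\delta{8K}\,\#\{\text{exits}\}+\frac{2\iota^2\delta}{Kb}\,\#\{\text{remaining steps}\}
\end{multline*}
is a nonnegative supermartingale over rounds, if stopped when it first exceeds
$\delta/\iota$ or when step 1 fails. Indeed, $U\le\delta/\iota$ implies
$\Psi(x)\le A'$. Initially $U\le5\delta$. By the maximal inequality, with
probability at least $1-5\iota$ it never exceeds $\delta/\iota$. Then there are at
most $8K/\iota$ exits, hence at most $10K/\iota^2$ rounds, and the mean of
$\Psi(x)-\Psi_*$ over the steps is at most $\iota\delta$. The bounds follow.
\end{proof}

\section{Proof of the main result}
We keep the $\Delta$-frame fixed and begin with the descent. Its potential charges
the signal to the Euclidean norm of the frame and the noise to $\phi$.

\begin{lemma}\label{des}
With probability at least $1-5\ell^{-3}$, in $\tO(D^{2/3})$ iterations and
$\tO(W^2+n^3)$ calls one finds $m_0$ with $\|m_0\|\le D$ and
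$\E h(m_0+\eta Z)\le8\ell^3$. In particular, $m_0\in\cK$.
\end{lemma}
\begin{proof}
Take $q=1$, $w_1=0$, $\Psi=\Phi$ and $\cV=D\BB\times\{0\}$, and ignore the matrix
component. Put $d=2D$, $x_0=0$, $z^\circ=y^\circ$, $A=\delta=7\ell^6$,
$\iota=\ell^{-3}$ and $K=\lceil(d/\varrho)^{2/3}\rceil$. Lemmas~\ref{rad}
and~\ref{gau} give (i) and (ii) with $G_1=G$. Define
\begin{align*}
\varphi_1(\Theta)&=\phi(M^{-\top}\Theta)-(1-4\theta)\ip\Theta{M^{-1}c},\\
\varphi(\Theta)&=\inf_{\Theta'}\{\varphi_0(\Theta-\Theta')+\varphi_1(\Theta')\}.
\end{align*}
Since $(1-4\theta)x_*\in Q-Q$, we have $\varphi_1(\Theta)\ge\ip\Theta{y^\circ}$. So
$\varphi(\Theta)\ge\ip\Theta{y^\circ}-\delta$, and $\varphi(0)\le\phi(0)\le1$. The
conjugate $\varphi_0^*+\varphi_1^*$ is $(\delta/d^2)$-strongly convex with domain in
$\cV$. This gives the required properties of $\nabla\varphi$. Placing the noise in
the argument of $\varphi_1$, we get from Lemma~\ref{pot}
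$$\E\varphi(\Theta+tM^\top\zeta)\le\varphi(\Theta)+4W^2t^2 .$$
Apply this conditionally on everything except $\zeta$, and then use smoothness of
$\varphi$ for the term $\mathsf g_0$. This proves (iii) with $V=\tO(D^2+W^2)$.

Lemma~\ref{acc} now gives $\Phi(m_0,0)\le7+7\ell^3$, with
$\tO(D^2+W^2+(1+W^2/n^2)D^{4/3})$ calls. This is $\tO(n^3+W^2)$ because
$D=\tO(n^{3/2})$. Finally $u(m_0)\le h(m_0)\le8\ell^3\le1/\theta$.
\end{proof}

To rebuild the frame we need almost stationary points. The next lemma obtains
them by the recursive regularization of \cite{az}.

\begin{lemma}\label{sta}
Let $\Psi=\Phi+\frac\mu2\|\cdot-z_0\|^2$ with $z_0\in\cW$, and let a point of $\cW$ with
$\Psi\le\ell^6$ be known. Suppose $\mu\le e^{2\ell}$, $1/\mu=\tO(n^2)$ and
$1/\nu=\tO(n)$. With probability at least $1-\ell^{-50}$, in $\tO(n^{2/3})$ iterations
and $\tO(qn^2G^2)$ calls one finds $z\in\cW$ with $\|\nabla\Psi(z)\|\le\nu$.
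\end{lemma}
\begin{proof}
We first show how to halve an error bound. Let $\Psi'$ be $\Phi$ plus a nonnegative
quadratic with Hessian $\mu'I$, $\mu'\ge\mu$, and center $(m',X')\in\cW$. Let
$x_0\in\cW$ satisfy $\Psi'(x_0)\le3\ell^6$ and
$\Psi'(x_0)-\min\Psi'\le\delta\le\ell^6$. The unconstrained minimizer $z^\circ$ has
matrix component $(I+H/(\kappa\mu'))^{-1}X'$, so it lies in $\cW$. Put
$d=\sqrt{8\delta/\mu'}$ and $\cV=\{z\in\cW:\|z-x_0\|\le d/2\}$. Then $z^\circ\in\cV$.
On $\cV$ the gradient of the quadratic has norm at most
$\|\nabla\Phi(z^\circ)\|+\mu'd\le3\ell^6+\mu'd$. So (ii) holds with
$K=\tO(1+d^{2/3})=\tO(n^{2/3})$ and $G_1=G+3\ell^6+\mu'd$. Lemma~\ref{acc} with
\eqref{euc} and $\iota=\ell^{-52}$ gives error at most $\delta/2$, using
$\tO(q(K+G^2/(\mu'\delta)))$ calls.

By $O(\ell)$ halvings, find $x_0$ whose error for $\Psi_0=\Psi$ is at most
$\delta_0=\min\{\ell^6,\nu^2/(\ell^3\mu)\}$. For $j=0,\dots,\ell-1$ put
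$\Psi_{j+1}=\Psi_j+2^{j-1}\mu\|\cdot-x_j\|^2$. Inductively $x_j$ has error at most
$2^{-j}\delta_0$ for $\Psi_j$, hence also for $\Psi_{j+1}$, and one halving gives
$x_{j+1}$. Throughout, $\Psi_j(x_j)\le3\ell^6$ and $1/(\mu'\delta)=\tO(n^2)$, which gives
the stated cost.

The function $\Psi_j$ is $2^j\mu$-strongly convex. With
$R_j=2^{-j}\sqrt{2\delta_0/\mu}$ we get $\|x_{j+1}-x_j\|\le2R_j$, and so
$\|x_\ell-x_j\|\le4R_j$. By Lemma~\ref{gau},
$\|\nabla\Psi_\ell(x_\ell)\|\le(2^\ell\mu+3\ell^6/\eta)R_\ell\le2\mu R_0$. Therefore
$$\|\nabla\Psi(x_\ell)\|\le2\mu R_0+\sum_{j<\ell}2^j\mu\cdot4R_j
=(4\ell+2)\sqrt{2\mu\delta_0}\le\nu .$$
\end{proof}

The next lemma adds a Gaussian perturbation that barely raises the value and still
has almost unit size along any fixed long vector of $\cK$. That vector need not be
known.

\begin{lemma}\label{inf}
Suppose $\Phi(0,0)\le\ell^5$, and fix two vectors $v\in\cK$, which the procedure is
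not given. Put $E=n\ell^{73}$. With probability at least $1-\ell^{-48}$, in
$\tO(n^{2/3})$ iterations and $\tO(qn^2G^2)$ calls one finds $(m,X)\in\cW$ such that,
for both $v$,
$$\Phi(m,X)\le\Phi(0,0)+1/k,\qquad\|m\|\le E,\qquad\|Xv-v\|\le\ell^{-19}\|v\|+E .$$
\end{lemma}
\begin{proof}
Put
$$\tau_j=\frac{2^j}{4kn},\qquad d_j=2^{-j}\sqrt n,\qquad\mu_j=\frac{\tau_j}\kappa,
\qquad\nu=\frac{\tau_0\sqrt n}{4\sqrt\kappa}=\frac{\tau_jd_j}{4\sqrt\kappa}.$$
We maintain a pair $z_j=(a_j,A_j)\in\cW$ of small value and a matrix $Y_j$ that almost
fixes $v$, with $\|Y_j\|\le1$ and $\|A_j-Y_j\|_F\le d_j$. Start with $z_0=(0,0)$ and
$Y_0=I$.

For $j=0,\dots,2\ell-1$ apply Lemma~\ref{sta} to
$\Psi=\Phi+\frac{\mu_j}2\|\cdot-(a_j,Y_j)\|^2$, starting from $z_j$, and call the result
$z_{j+1}$. By strong convexity,
$$\Phi(z_{j+1})\le\Psi(z_{j+1})\le\Psi(z_j)+\frac{\nu^2}{2\mu_j}\le\Phi(z_j)+\tau_jd_j^2 .$$
Since $\sum_j\tau_jd_j^2\le1/(2k)$, all these values are below $\ell^6$. Let $H$ and
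$\nabla_m\Phi$ be taken at $z_{j+1}$. The bounds on the value and on the gradient give
\begin{equation}\label{res}
\begin{gathered}
\|a_{j+1}-a_j\|\le2\ell^3\mu_j^{-1/2},\qquad\|\nabla_m\Phi\|\le3\ell^3\mu_j^{1/2},\\
\|(H+\tau_jI)A_{j+1}-\tau_jY_j\|_F\le\tau_jd_j/4 .
\end{gathered}
\end{equation}

Let $J$ be the mean of $\tO(n^2G^2)$ fresh copies of $\hat H(z_{j+1})$. By
Lemma~\ref{gau} and Chebyshev's inequality, with probability at least $1-\ell^{-50}$,
$$\|J-H\|_F\le\tau_0\sqrt n/6,\qquad\|(J-H)v\|\le\ell^{-20}\tau_0\|v\|
\quad\text{for both }v .$$
Put $|J|=(J^\top J)^{1/2}$ and $Y_{j+1}=(I+|J|/\tau_j)^{-1}Y_j$. The Araki--Yamagami
inequality \cite{ay} states that $\|\,|J|-|H|\,\|_F\le\sqrt2\|J-H\|_F$ for all square
matrices. Here $|H|=H$, so \eqref{res} gives
$\|(|J|+\tau_jI)(A_{j+1}-Y_{j+1})\|_F\le\tau_jd_j/2$. Hence
$\|A_{j+1}-Y_{j+1}\|_F\le d_{j+1}$, and clearly $\|Y_{j+1}\|\le1$. Also
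$\|\,|J|v\|=\|Jv\|$, so
\begin{equation}\label{fix}
\|Y_{j+1}v-v\|\le\|Y_jv-v\|+\|Jv\|/\tau_j .
\end{equation}

It remains to bound $Hv$. Put $\xi_i=\ip{h'(y_i)}v$. Lemma~\ref{rad} bounds the
positive part of $\xi_i$, and the average of $\E\xi_i$ is $\ip{\nabla_m\Phi}v$. Thus
$$\frac1q\sum_i\E|\xi_i|\le32p^2\ell^6+\|\nabla_m\Phi\|\,\|v\| .$$
Since $H$ is symmetric, $\ip e{Hv}=\frac1{q\eta}\sum_i\E\,\xi_i\ip{Z_i'}e$ for every unit
vector $e$. Split according to whether $|\ip{Z_i'}e|\le\ell$, and use the
Cauchy--Schwarz inequality on the tail. This gives
$$\|Hv\|\le\ell^8\bigl(32\ell^{22}+3\ell^3\mu_j^{1/2}\|v\|\bigr)+e^{-\ell^2/6}\|v\| .$$
As $\mu_j^{1/2}/\tau_j=2^{1-j/2}\ell^{-31}$, we obtain
$\|Jv\|/\tau_j\le C2^{-j/2}(n\ell^{68}+\ell^{-20}\|v\|)$.

Return $(m,X)=(a_{2\ell},Y_{2\ell})$. Summing \eqref{fix} gives the bound on $Xv-v$.
Summing the first bound in \eqref{res} gives $\|m\|\le Cn\ell^{72}$. The returned pair
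is within $n\ell^{50}4^{-\ell}$ of $z_{2\ell}$. Since $\|\nabla\Phi\|\le\Phi$ on $\cW$, its
value exceeds $\Phi(z_{2\ell})$ by at most $1/(2k)$.
\end{proof}

\begin{lemma}\label{stage}
With probability at least $1-C\ell^{-2}$, a $\Delta$-frame is turned into a
$\Delta/2$-frame in $\tO(D^{2/3})$ iterations and $\tO(W^2+n^3)$ calls.
\end{lemma}
\begin{proof}
Find $m_0$ by Lemma~\ref{des}. Take $q=\ell kn$ and $w_1=\dots=w_q=m_0$. For
$j=1,\dots,k$, apply Lemma~\ref{inf} with the vectors $v_*$ and $m_0$ to obtain
$(m_j,X_j)$. Then replace each $w_i$ by $w_i+m_j+X_jZ_{ij}$, where the $Z_{ij}$ are fresh
standard Gaussian vectors. The cost is as stated, since $qn^2G^2=\tO(n^3+W^2)$.

Let $S_j$ be the value of $\Phi(0,0)$ after $j$ replacements. The process
$S_j+1-j/k$, stopped when Lemma~\ref{inf} fails or when $S_j>\ell^5$, is a nonnegative
supermartingale starting below $9\ell^3$. So with probability $1-C\ell^{-2}$ all $k$
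applications succeed and $S_k\le\ell^5$. Then at least $4q/5$ of the final points have
$h(w_i)\le5\ell^5$. Call their indices good.

The vectors $\mathbf Z_i=(Z_{i1},\dots,Z_{ik})$ are independent standard Gaussians in
$\R^{nk}$. Each half-space $\{\ip e\cdot\ge1/2\}$ with $\|e\|=1$ has measure above
$0.3$. Half-spaces have VC dimension $nk+1$. By the Vapnik--Chervonenkis theorem
\cite[Ch.~8]{ver}, outside a negligible event all their empirical measures are
within $0.1$ of the true ones. Thus each of these half-spaces contains a good
$\mathbf Z_i$, and the convex hull of the good $\mathbf Z_i$ contains the centered ball
of radius $1/2$. Put
$$\bar m=\sum_{j=0}^km_j,\qquad\Sigma_1=X_1X_1^\top+\eta^2I,\qquad
\Sigma_2=I+\sum_{j=1}^kX_jX_j^\top,$$
and $\cK'=\{y:F(c+My)\le\Delta/2\}=\{u\le1+\ell^6/2\}$. We have
$w_i=\bar m+[X_1\cdots X_k]\mathbf Z_i$. Convexity of $h$ and the Lipschitz bound on
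$\log h$ give $h\le6\ell^5$ on $\bar m+\frac12\Sigma_2^{1/2}\BB$, so this ellipsoid lies in
$\cK'$. The first application of Lemma~\ref{inf} and Jensen's inequality give
$\E u(m_0+m_1+\Sigma^{1/2}Z)\le9\ell^3$ whenever $0\preceq\Sigma\preceq\Sigma_1$. So such a
point lies in $\cK'$ with probability at least $1/2$, and $m_0+m_1\in\cK'$.

Put $y'=(\bar m+m_0+m_1)/2$ and define $P\succ0$ by
$$P^{-2}=4\ell^{-2}\Sigma_1^{-1}+16\lambda^2\Sigma_2^{-1}+n^2\chi^2M^\top M .$$
The new frame is $(c+My',MP)$. We have $\lambda^2P^2\preceq\Sigma_2/16$ and
$4P^2/\ell^2\preceq\Sigma_1$. Taking midpoints in $\cK'$ gives
$y'+\lambda P\BB\subseteq\cK'$ and $\PP\{y'+PZ/\ell\in\cK'\}\ge1/2$. The last term in
$P^{-2}$ gives $\|MP\|\le1/(n\chi)$.

It remains to show that $e=v_*-y'$ satisfies $\|P^{-1}e\|\le D$. Let $v=v_*-m_0$, so
that $\|v\|\le2D$. Since $\|y'-m_0\|\le kE$, for every $j$
$$\|e-X_jv\|\le E':=2\ell^{-19}D+(k+2)E .$$
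The case $j=1$ gives $\|\Sigma_1^{-1/2}e\|\le2D+E'/\eta$. Averaging over $j$ gives
$\|\Sigma_2^{-1/2}e\|\le2D/\sqrt k+E'$. By \eqref{pen},
$\|Me\|\le1+\Delta/\Lambda\le5\lambda$. Consequently
$$\|P^{-1}e\|\le\frac2\ell\Bigl(2D+\frac{E'}\eta\Bigr)
+4\lambda\Bigl(\frac{2D}{\sqrt k}+E'\Bigr)+5n\chi\lambda
\le\frac{22D}\ell+Cn\chi\ell^{129}\le D .$$
\end{proof}

We can now prove the main result.

\begin{theorem}\label{main}
Let $W\ge W(Q,\cN)$, $\eps>0$ and $\beta\in(0,1)$. There is a randomized method that
queries only points of $Q$ and finds an $(\eps,\beta)$-solution of \eqref{prob} in
$$N=\tO(n)$$
iterations with batch size
$$r=\tO\Bigl(\frac{W^2}{n\eps^2}+n^2\Bigr).$$
\end{theorem}
\begin{proof}
The pair $(0,I/(n\chi))$ is a $4\Lambda\lambda$-frame, since its set $\cK$ contains
$n\lambda\BB$. At most $3\ell$ applications of Lemma~\ref{stage} give a frame with
$\Delta\le1/4$. By \eqref{pen} its center satisfies $f(\Pi c)\le f_*+1/2$. The failure
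probability, including all negligible events, is at most
$C/\ell+Ce^{-\ell/2}\le1/2$.

Run $j=\lceil\log_2(2/\beta)\rceil$ independent copies in parallel. With probability at
least $1-\beta/2$ one of them succeeds. We merge their outputs one at a time by
bisection, as in \cite{sz,mosz}. For $x,y\in Q'$ the function $\psi(t)=f(x+t(y-x))$ is
convex and $L$-Lipschitz on $[0,1]$. Put $\epsilon=1/(4j)$. At the midpoint of the
current interval estimate a subgradient of $\psi$ to within $\epsilon$, and keep the half
indicated by the sign of the estimate. Stop at length $\epsilon/L$. By Lemma~\ref{pot},
medians of means with $\tO(W^2)$ calls make all estimates in all merges correct with
probability at least $1-\beta/2$. If a minimizer of $\psi$ lies to the left of the final
interval, the left endpoint has a subgradient at most $\epsilon$ and is therefore
$\epsilon$-optimal. The other side is symmetric. In every case each point of the final
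interval has $\psi\le\min\psi+2\epsilon$. After all merges, $f\le f_*+1/2+2j\epsilon=f_*+1$.

In the original units we have used $N_0=\tO((n\chi)^{2/3})\le\tO(n)$ iterations and
$T=\tO(W^2/\eps^2+n^3)$ calls. Splitting the batches into parts of size at most
$r=\lceil T/n\rceil$ gives at most $N_0+n$ iterations.
\end{proof}

\begin{remark}
If coordinates are known in which \eqref{norm} holds with a smaller $\chi\ge1$, the
proof gives the same total number of calls in $\tO((n\chi)^{2/3})$ iterations, with
$1/\rho$ under the logarithm. In case (a) a shift and a dilation give $\chi=1$.
\end{remark}

\section{Lower bound}
A standard Bayesian argument shows that in case (c) the leading term cannot be
improved, beyond logarithmic factors, for any body.

\begin{theorem}\label{lower}
Fix $Q$ and $\Gamma$, and let $w$ be as in \eqref{gw}. Let $B\ge2000\eps$ and
$\beta\le10^{-3}$. If a method finds an $(\eps,\beta)$-solution under the noise
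$N(0,\Gamma)$ for every linear $f$ whose oscillation on $Q$ is at most $B$, then
$Nr\ge\lfloor w^2/(196\eps^2)\rfloor$.
\end{theorem}
\begin{proof}
Suppose that $T=\lfloor w^2/(196\eps^2)\rfloor\ge1$ calls suffice. Put $s=w/\sqrt T$, so
that $14\eps\le s\le20\eps$. Let $f(x)=\ip ax$ with $a\sim N(0,\Gamma/T)$. The responses
do not depend on the query points, and the posterior mean of $a$ after $T$ responses
has law $N(0,\Gamma/(2T))$. Hence $\E f_*=-s/2$, while any output satisfies
$\E f(\tilde x)\ge-s/(2\sqrt2)$. So the error $e=f(\tilde x)-f_*$ has $\E e\ge s/7$.

We have $e\le\|a\|_Q$. For $x,y\in Q$ the variance of $\ip a{x-y}$ is at most
$\frac\pi2s^2$, so the Gaussian Poincar\'e inequality gives $\E\|a\|_Q^2\le3s^2$. By the
Paley--Zygmund inequality, $\PP\{e>\eps\}\ge1/588$. On the other hand,
$\PP\{\|a\|_Q>B\}\le3\cdot10^{-4}$, so the guarantee of the method gives
$\PP\{e>\eps\}\le1.3\cdot10^{-3}$. This is a contradiction.
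\end{proof}

\section{Conclusion}
For every convex body and every Gaussian noise with $w/\eps\ge n^{3/2}$,
Theorems~\ref{main} and~\ref{lower} determine the sample complexity up to logarithms.
It is $w^2/\eps^2$, and it is attained within the $\tO(n)$ iterations of a
cutting-plane method. The objective enters only through the logarithm of its
oscillation.

The result is theoretical, and we have made no numerical experiments. Vaidya's method
has much smaller logarithmic factors and an explicit arithmetic cost, and in case (a)
its batch is smaller when $\sigma R/\eps<n$. We do not claim that the additive term
$n^3$ in the sample size is necessary. It also remains to decide whether $o(n)$
iterations suffice at the optimal sample size on every convex body.

\end{document}
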